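# The Cut Locus of the Stiefel Manifold of Codimension One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cut time of every geodesic of the real Stiefel manifold $\mathrm{St}(n,n-1)$, for all $n\ge3$ and all $\beta$-metrics with $0<\beta\le1$. This range contains the canonical and the Euclidean metric, and it describes the axially symmetric rigid bodies in $\mathbb R^n$. A geodesic $\gamma$ that starts at $U$ is minimal exactly until $\|\gamma(t)-U\|_2$ first equals $2$. The cut locus is therefore the same set for all these metrics. We also show that this description of the cut locus of $\mathrm{St}(n,p)$, $2\le p\le n-1$, fails whenever $p\le n-2$ or $\beta>1$.

**Keywords:** Stiefel manifold, cut locus, conjugate points, Riemannian logarithm, rigid body, Jacobi matrix.

**MSC Classification:** 15B10, 15B48, 15A16, 53C22, 53C30, 70E15.

## 1 Introduction

Optimization, interpolation and statistics on the Stiefel manifold $\mathrm{St}(n,p)$ rely on its minimal geodesics. For the family of $\beta$-metrics of Hüper, Markina and Silva Leite [8], geodesics are explicit, and connecting geodesics can be computed iteratively [16]. It is much harder to decide whether a given geodesic is minimal.

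The injectivity radius gives a sufficient condition. Absil and Mataigne [1] bounded it from above. Stoye, Mataigne, Absil and Zimmermann [14] found the length of the shortest geodesic loops and deduced, among other results, that $\mathrm{St}_\beta(n,n-1)$ has injectivity radius $\pi\min\{\sqrt{2\beta},1\}$ for $\beta\le1$. This radius does not grow with $n$, whereas the diameter does. A necessary and sufficient condition for minimality requires the entire cut locus.

The manifold $\mathrm{St}_\beta(n,n-1)$ is the group $\mathrm{SO}(n)$ with a left-invariant metric. For $\beta=\frac12$, the metric is bi-invariant and the cut locus is classical. For $n=3$, Podobryaev and Sachkov [12] determined it for all $\beta$; see also Sakai's work on Berger spheres [13]. In higher dimensions, there are estimates for conjugate times [10] and distances [11], and partial results on the sub-Riemannian cut locus [3]. Wang and Lim [15] showed that the Stiefel distance has no closed form in general. We are not aware of an earlier determination of the cut locus of $\mathrm{St}_\beta(n,n-1)$ for any $n\ge4$ and $\beta\ne\frac12$.

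**Contributions.** For $U\in\mathrm{St}(n,p)$, let
$$\mathcal C_U:=\{\widetilde U:\ \det(I_p+U^\top\widetilde U)=0\}=\{\widetilde U:\ \|U-\widetilde U\|_2=2\}.$$
We prove that, for $2\le p\le n-1$,

> *the cut locus of $U$ in $\mathrm{St}_\beta(n,p)$ equals $\mathcal C_U$ if and only if $p=n-1$ and $\beta\le1$.*

In this case, we obtain the cut time of every geodesic (Theorem 5.1). We also obtain an initial value problem for the Riemannian logarithm that is valid on its whole domain, and the diameter (Corollaries 5.2 and 5.3). In the other cases, we only show that the cut locus is a different set (Theorem 5.4); we do not determine it.

The final step follows a known scheme, which combines a symmetry argument with Hadamard's global inversion theorem [2, Chap. 13], [12]. The difficulty is to exclude conjugate points before $\mathcal C_U$ is reached. In dimension three, the Jacobian can be factored explicitly. In arbitrary dimension, we tridiagonalize the generator of the geodesic and use two different arguments.

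- For $\beta<\frac12$, the second variation has nonpositive off-diagonal entries. We compare it with a direct sum of $p\times p$ matrices. The comparison is inspired by the nonintersecting paths of Karlin and McGregor [9].
- For $\beta>\frac12$, we attach to the geodesic a polynomial whose zeros cannot leave the upper half-plane. A residue computation, in the tradition of the Hermite–Biehler theorem, then counts the negative squares of the second variation.

**Organization of the paper.** Section 2 reduces the problem to a property of the exponential map. Sections 3 and 4 prove this property for $\beta<\frac12$ and for $\frac12<\beta\le1$. Section 5 derives the results on the cut locus. The counting lemma is proved in Appendix A.

## 2 Preliminaries on the Stiefel manifold

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the spectral norm. Between matrices, $\ge$ is meant entrywise, and $\succ$ refers to definiteness. The number of negative eigenvalues of a Hermitian form is denoted by $n_-$. The function
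$$f(x):=\frac x2\cot\frac x2=1-\sum_{m\ge1}\varrho_mx^{2m},\qquad \varrho_m>0,\quad |x|<2\pi,\tag{2.1}$$
is even, and it is concave on $(-2\pi,2\pi)$. The Taylor coefficients of $\tan x$ and of $x/\sin x$ are nonnegative.

### 2.1 Geodesics and the cut locus

Let $\mathrm{St}(n,p)=\{U\in\mathbb R^{n\times p}:U^\top U=I_p\}$. By homogeneity, we may work at $U=I_{n\times p}$. A tangent vector at this point is $\left[\begin{smallmatrix}A\\B\end{smallmatrix}\right]$ with $A\in\mathrm{Skew}(p)$, and its squared $\beta$-norm is $\beta|A|^2+|B|^2$. The values $\beta=\frac12$ and $\beta=1$ give the canonical and the Euclidean metric [5]. By [16, eq. (11)], the associated geodesic is
$$\gamma(t)=e^{tX}I_{n\times p}\,e^{t(1-2\beta)A},\qquad X=\begin{bmatrix}2\beta A&-B^\top\\B&0\end{bmatrix}.\tag{2.2}$$

The *cut time* of a nonconstant geodesic is the largest $t$ such that it is minimal on $[0,t]$. The points reached at the cut times form the *cut locus*. A geodesic is not minimal beyond a conjugate point, nor beyond a point that is reached by a second geodesic of the same length [4, Chap. 13].

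Until Section 5.2, we assume that $p=n-1\ge2$. Then $g\mapsto gI_{n\times p}$ identifies $\mathrm{SO}(n)$ with $\mathrm{St}(n,p)$. A curve with angular velocity $\Omega=g^\top\dot g$ has the squared speed
$$\operatorname{tr}(\Omega J\Omega^\top),\qquad J=\operatorname{diag}(\beta,\dots,\beta,1-\beta).\tag{2.3}$$
Thus, $\beta\le1$ is the condition for $J$ to be the mass matrix of a rigid body.

Let $e$ be the last coordinate vector, and set
$$P:=I-ee^\top,\qquad Y:=PXP,\qquad \kappa:=1-\frac1{2\beta}.$$
The generator $X$ ranges over all of $\mathrm{Skew}(n)$, and the Riemannian exponential becomes
$$\mathcal E(X):=e^Xe^{-\kappa Y}.$$
The same formula defines $\mathcal E$ on $\mathbb C^{n\times n}$.

Both conditions in the definition of $\mathcal C_U$ say that $\widetilde Uu=-Uu$ for some $u\ne0$. If $g\in\mathrm{SO}(n)$ has the eigenvalue $-1$, then its eigenspace has even dimension and therefore meets $e^\perp$ nontrivially. Hence the complement of $\mathcal C_U$ is
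$$\mathcal O:=\{g\in\mathrm{SO}(n):\det(I+g)\ne0\}.$$
The Cayley transform shows that $\mathcal O$ is diffeomorphic to $\mathrm{Skew}(n)$. We study the open, star-shaped set
$$\mathcal D:=\{X\in\mathrm{Skew}(n):\ \mathcal E(tX)\in\mathcal O\text{ for all }t\in[0,1]\}.$$

Our main task is to establish the following statement for $\beta\le1$.

**Property (P).** *The set $\mathcal D$ is bounded. For every $X$ in its closure $\overline{\mathcal D}$ and every $t\in(0,1)$, we have $\mathcal E(tX)\in\mathcal O$, and the differential $\mathrm D\mathcal E(tX)$ is injective on $\mathrm{Skew}(n)$.*

For $\beta=\frac12$, this is clear, since then $\mathcal E=\exp$ and $\mathcal D=\{\|X\|<\pi\}$.

### 2.2 Symmetries and conjugate points

**Lemma 2.1.** *Let $X\in\mathrm{Skew}(n)$ with $\mathcal E(X)\notin\mathcal O$. Then a second geodesic of the same length joins $I$ to $\mathcal E(X)$. Moreover, $\mathrm D\mathcal E(X)$ is not injective on $\mathbb C^{n\times n}$.*

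*Proof.* Choose a real unit vector $u\perp e$ with $\mathcal E(X)u=-u$. The commutator $Z=[uu^\top,X]$ is nonzero. Otherwise, $Xu=0=Yu$, and so $\mathcal E(X)u=u$.

For $s\ne-1$, the matrix $R_s=I+s\,uu^\top$ commutes with $P$ and with $\mathcal E(X)$. Therefore $\mathcal E(R_sXR_s^{-1})=\mathcal E(X)$. The reflection $R_{-2}$ gives the second geodesic. Differentiation at $s=0$ gives $\mathrm D\mathcal E(X)Z=0$. ∎

On $\mathbb C^{n\times n}$, consider the self-adjoint operators and the orthogonal projection
$$\mathfrak a:=-i\operatorname{ad}X,\qquad \mathfrak b:=-i\operatorname{ad}Y,\qquad \Pi Z:=PZP.$$
For $\xi\in\operatorname{ran}\Pi$, we have $\Pi\mathfrak a\xi=\mathfrak b\xi$. By the formula for the derivative of the matrix exponential, $\mathrm D\mathcal E(tX)Z=0$ holds if and only if
$$\xi:=\int_0^te^{-is\mathfrak a}Z\,ds=\int_0^{\kappa t}e^{-is\mathfrak b}\,\Pi Z\,ds.\tag{2.4}$$
In this case, $\xi\in\operatorname{ran}\Pi$. We invert these integrals with the identity
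$$\Big(\int_0^te^{-isx}\,ds\Big)^{-1}=\frac{f(tx)}t+\frac{ix}2,\qquad t\ne0,\quad|tx|<2\pi.\tag{2.5}$$

### 2.3 The Jacobi form

Every $X\in\mathrm{Skew}(n)$ is tridiagonal, with subdiagonal entries $b_1,\dots,b_p\ge0$, in some orthonormal basis $e_0=e,e_1,\dots,e_p$. In this basis, let $S=\operatorname{diag}((-i)^j)$ and $D=\operatorname{diag}((-1)^j)$. Then
$$S^{-1}XS=iH,\qquad S^{-1}YS=iK,\qquad K=PHP.\tag{2.6}$$
Here $H$ is real, symmetric and tridiagonal, with zero diagonal and off-diagonal entries $b_j$. We have $H\ge K\ge0$, $DHD=-H$ and $DKD=-K$. Let $V:=\operatorname{span}(e_1,\dots,e_p)$.

We call $X$ *regular* if all $b_j$ are positive. This means that $e$ is a cyclic vector of $X$, so regular matrices are dense. For regular $X$, the eigenvalues $h_j$ of $H$ and $a_j$ of $K|_V$ interlace strictly,
$$h_0<a_1<h_1<\dots<a_p<h_p,$$
and both spectra are symmetric about $0$. All corresponding eigenvectors have nonzero first and last entries. See [6] for these facts on Jacobi matrices.

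## 3 Conjugate points for $\beta\in(0,\frac12)$

In this section, $\nu:=-\kappa>0$ and $y:=\pi/(1+\nu)$. Let $G:=e^{i\nu K/2}e^{iH/2}$, and let $\operatorname{Re}G$ be its entrywise real part. Since $DGD=\overline G$, the matrix $\operatorname{Re}G$ commutes with $D$. Moreover, $2\operatorname{Re}G=(GG^\top+I)\overline G$, and $GG^\top$ is similar to $\mathcal E(X)$. Hence
$$\mathcal E(X)\in\mathcal O\iff\operatorname{Re}G\text{ is invertible}.\tag{3.1}$$
If $\|H\|<\pi$ and $\nu\|K\|<\pi$, then
$$\operatorname{Re}G=\cos\tfrac{\nu K}2\,(I-T)\cos\tfrac H2,\qquad T:=\tan\tfrac{\nu K}2\tan\tfrac H2\ \ge0.\tag{3.2}$$
We write $T_t$ for the matrix $T$ associated with $tX$, and $\rho$ for the spectral radius.

**Lemma 3.1.** *If $X\in\mathcal D$ is regular, then $\|H\|<\pi$, $\|K\|<y$ and $\rho(T)<1$.*

*Proof.* The matrix $T_t$ is defined for $t<t_1:=\pi/\max\{\|H\|,\nu\|K\|\}$. Consider $t\le1$ with $t<t_1$. By (3.1) and (3.2), $1$ is not an eigenvalue of $T_t$. The spectral radius of a nonnegative matrix is an eigenvalue [7, Chap. 8]. Since $T_0=0$, continuity gives $\rho(T_t)<1$.

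From $H\ge K$, we obtain
$$1>\rho(T_t)\ge\tan\tfrac{t\nu\|K\|}2\,\tan\tfrac{t\|K\|}2 .$$
Hence $t(1+\nu)\|K\|<\pi$.

It remains to show that $t_1>1$. Otherwise, the last inequality forces $t_1\|H\|=\pi$. Let $v>0$ be the Perron vector of $H$. The eigenvalues $\pm\|H\|$ have the eigenvectors $v$ and $Dv$, and $v^\top Kv=-(Dv)^\top KDv>0$. Therefore
$$\operatorname{tr}T_t\ge\tfrac{t\nu}2\operatorname{tr}\big(K\tan\tfrac{tH}2\big)\longrightarrow\infty\qquad(t\uparrow t_1).$$
This contradicts $\rho(T_t)<1$. ∎

**Lemma 3.2.** *If $X\in\mathcal D$ is regular and $|x|\le y$, then*
$$M(x):=Pf(H+xI)P+\nu^{-1}f(\nu(K+xI))$$
*is positive definite on $V$.*

*Proof.* By Lemma 3.1, all arguments of $f$ have norm less than $2\pi$. The function $x\mapsto w^\top M(x)w$ is concave for every $w\in V$, and $M(-x)=DM(x)D$. It thus suffices to consider $x=y$.

For $X=0$, the matrix $M(y)$ is multiplication by $\frac y2(\cot\frac y2+\tan\frac y2)>0$. If the claim fails, we may therefore replace $X$ by $tX$, for some $t\in(0,1]$, so that $M(y)$ is positive semidefinite and singular. By (2.1), its off-diagonal entries are nonpositive. Taking the absolute values of the entries of a null vector gives
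$$M(y)w=0,\qquad w\in V,\quad w\ge0,\quad w\ne0.$$

Set $L=\frac12(H+yI)$, $L'=\frac12(K+yI)$ and $z=\frac L{\sin L}\,w$. The Taylor series gives
$$z\ge w+\tfrac16L^2w\ge w+\tfrac y{12}Hw.$$
Hence $z$ has positive entries at two adjacent indices.

On the other hand, $M(y)w=0$ means that $PL\cot(L)w=-L'\cot(\nu L')w$. Since $PLw=L'w$, it follows that
$$Pe^{iL}z=L'\big(-\cot(\nu L')+i\big)w=-e^{-i\nu L'}\frac{L'}{\sin(\nu L')}\,w.$$
Thus $Pe^{i\nu L'}e^{iL}z$ is real. By the choice of $y$, we have $e^{i\nu L'}e^{iL}=iG$. Therefore $P(\operatorname{Re}G)z=0$.

By (3.1), $z$ is a multiple of $(\operatorname{Re}G)^{-1}e_0$. As $\operatorname{Re}G$ commutes with $D$, all entries of $z$ with odd index vanish. This is a contradiction. ∎

On the skew-symmetric matrices in $\operatorname{ran}\Pi$, define
$$\mathcal B_t:=\Pi f(t\mathfrak a)\Pi+\nu^{-1}f(t\nu\mathfrak b).$$

**Lemma 3.3.** *If $X\in\mathcal D$ is regular, then $\mathcal B_1\succ0$.*

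*Proof.* Under the unitary substitution $\xi=S\xi'S^\top$, the operator $\mathfrak a$ becomes $\xi'\mapsto H\xi'+\xi'H$. Use the entries $\xi'_{jl}$ with $0\le j<l\le p$ as coordinates.

The operator moves one index by one step, and $\xi'_{jj}=0$. Hence the two indices never cross, and the larger one never reaches $0$. The matrix of $\mathfrak a$ is therefore the principal submatrix of
$$H\otimes I+I\otimes K$$
on the index set $\{j<l\}$. Likewise, the matrix of $\mathfrak b$ is the corresponding principal submatrix of $K\otimes I+I\otimes K$.

For a nonnegative matrix, the powers of a principal submatrix are bounded entrywise by the corresponding entries of the powers of the full matrix. Given $\xi\ne0$, let $\zeta\in V\otimes V$ have the entries $|\xi'_{jl}|$ for $j<l$, and zeros elsewhere. Then (2.1) gives
$$\tfrac12\langle\xi,\mathcal B_1\xi\rangle\ \ge\ \Big\langle\zeta,\Big[f(H\otimes I+I\otimes K)+\nu^{-1}f\big(\nu(K\otimes I+I\otimes K)\big)\Big]\zeta\Big\rangle .$$
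The series converge by Lemma 3.1.

Write $\zeta=\sum_j\zeta_j\otimes w_j$, where the $w_j$ are orthonormal eigenvectors of $K|_V$. The right-hand side equals $\sum_j\zeta_j^\top M(a_j)\zeta_j$. It is positive by Lemma 3.2, because $|a_j|<y$. ∎

**Theorem 3.4.** *Property (P) holds for $\beta\in(0,\frac12)$.*

*Proof.* Let $X\in\overline{\mathcal D}$. It is a limit of regular elements of $\mathcal D$, and we may assume that their Jacobi bases converge. By Lemma 3.1, $\|H\|\le\pi$ and $\|K\|\le y$. In particular, $\mathcal D$ is bounded.

Let $t<1$. For the approximating matrices, the Taylor series of $\tan$ gives $T_t\le t^2T_1$. In the limit, $\rho(T_t)\le t^2<1$. Hence $\mathcal E(tX)\in\mathcal O$, by (3.1) and (3.2).

Lemma 3.3 gives $\mathcal B_t\succeq0$ for all $t\in[0,1)$, again by passing to the limit. Since $\mathcal B_t$ is concave in $t$ and $\mathcal B_0\succ0$, we have $\mathcal B_t\succ0$ on $[0,1)$.

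Now let $Z\in\mathrm{Skew}(n)$ satisfy (2.4). By (2.5),
$$Z=\Big(\frac{f(t\mathfrak a)}t+\frac{i\mathfrak a}2\Big)\xi,\qquad \Pi Z=\Big(-\frac{f(t\nu\mathfrak b)}{t\nu}+\frac{i\mathfrak b}2\Big)\xi .$$
Applying $\Pi$ to the first equation and subtracting the second gives $\mathcal B_t\xi=0$. Hence $\xi=0$ and $Z=0$. ∎

## 4 Conjugate points for $\beta\in(\frac12,1]$

Now $0<\kappa\le\frac12$. The norm of $\mathfrak a$ can exceed $2\pi$ on $\mathcal D$, so the series (2.1) is no longer available.

### 4.1 The phase function of a geodesic

A *phase function* is a function of the form
$$\Theta(\lambda)=2\sum_{m=1}^p\arctan\frac{\lambda-\operatorname{Re}z_m}{\operatorname{Im}z_m},\qquad\operatorname{Im}z_m>0.$$
It increases strictly from $-p\pi$ to $p\pi$. For $E(\lambda)=\prod_m(\lambda-z_m)$ and real $\lambda$, we have
$$E(\lambda)/\overline{E(\lambda)}=e^{i(\Theta(\lambda)-p\pi)}.$$

**Lemma 4.1.** *If $X\in\mathcal D$ is regular, then there is a phase function with*
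$$\Theta(h_j)=(2j-p)\pi-h_j,\qquad \Theta(a_j)=(2j-1-p)\pi-\kappa a_j\tag{4.1}$$
*for all $j$. Moreover, $(1-\kappa)\|H\|<\pi$. In particular, $\|H\|<2\pi$ and $\kappa\|K\|<\pi$.*

*Proof.* **Step 1: a family of polynomials.** The map $q\mapsto q(H)e_p$ identifies the polynomials of degree at most $p$ with $\mathbb C^n$. For such polynomials, $Pq(H)e_p=q(K)e_p$. The entry of $q(H)e_p$ with index $0$ is $c:=b_1\cdots b_p$ times the coefficient of $\lambda^p$.

Since $X\in\mathcal D$, we can define polynomials $E_t$, $t\in[0,1]$, by
$$E_t(H)e_p=v:=2c\,(e^{itH}+e^{it\kappa K})^{-1}e_0=2c\,(I+e^{-it\kappa K}e^{itH})^{-1}e_0 .$$
For a real orthogonal matrix $Q$, the diagonal entries of $(I+Q)^{-1}$ equal $\frac12$. By (2.6), $v_0=c$, so $E_t$ is monic of degree $p$.

Let $w=e^{-itH}\bar v$. Conjugating the equation for $v$ gives $e^{it\kappa K}w=2ce_0-\bar v$. Hence $(e^{itH}+e^{it\kappa K})w=2ce_0$, and therefore $w=v$. We obtain $e^{itH}v=\bar v$ and $e^{it\kappa K}Pv=-P\bar v$. In the eigenbases, these equations read
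$$e^{ith_j}E_t(h_j)=\overline{E_t(h_j)},\qquad e^{it\kappa a_j}E_t(a_j)=-\overline{E_t(a_j)}.\tag{4.2}$$

**Step 2: small times.** We have $E_0(\lambda)=\prod_j(\lambda-a_j)$ and $\dot v(0)=-\frac i2cb_1e_1$. The vector $e_1$ corresponds to a positive multiple of the characteristic polynomial $r$ of the block of $H$ with indices $2,\dots,p$.

By interlacing, $r(a_j)/E_0'(a_j)>0$. The initial velocity of each zero of $E_t$ is thus a positive multiple of $i$. So, for small $t>0$, the zeros define a phase function $\Theta_t$.

As $t\downarrow0$, we have $\Theta_t(h_j)\to(2j-p)\pi$. Moreover, $\Theta_t(a_j)$ lies between $\Theta_t(h_{j-1})$ and $\Theta_t(h_j)$. Hence (4.2) gives, for small $t>0$,
$$\Theta_t(h_j)=(2j-p)\pi-th_j,\qquad\Theta_t(a_j)=(2j-1-p)\pi-t\kappa a_j.\tag{4.3}$$
By continuity, (4.3) holds as long as all zeros stay in the open upper half-plane. During this time, $\Theta_t(a_p)<\Theta_t(h_p)$ yields
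$$t(h_p-\kappa a_p)<\pi.\tag{4.4}$$

**Step 3: no zero returns to the real axis.** Suppose that, at a first time $t_*\in(0,1]$, a zero reaches a real point $\lambda_*$. On every open interval containing $\lambda_*$, the increase of $\Theta_t$ then has lower limit at least $2\pi$ as $t\uparrow t_*$. By (4.3), these limits are

- $2\pi-t_*(h_j-h_{j-1})$ on $(h_{j-1},h_j)$,
- $2\pi-t_*\kappa(a_{j+1}-a_j)$ on $(a_j,a_{j+1})$,
- $\pi+t_*\kappa a_p$ on $(a_p,\infty)$ and on $(-\infty,a_1)$.

All of them are less than $2\pi$. For the last one, $\kappa\le\frac12$ and (4.4) give
$$t_*\kappa a_p\le t_*(1-\kappa)a_p<t_*(h_p-\kappa a_p)\le\pi .$$
The listed intervals cover $\mathbb R$, which is a contradiction.

Thus (4.3) and (4.4) hold at $t=1$, and the lemma follows. ∎

The phase function controls the inertia of the operator
$$\mathcal B:=\Pi f(\mathfrak a)\Pi-\kappa^{-1}f(\kappa\mathfrak b),$$
which we consider on the whole $p^2$-dimensional complex space $\operatorname{ran}\Pi$.

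**Lemma 4.2.** *Let $X\in\mathcal D$ be regular, with $h_j-h_l\ne2\pi$ for all $j,l$. Let $N$ be the number of pairs $(j,l)$ with $h_j-h_l>2\pi$. Then $n_-(\mathcal B)\le p^2-2N$.*

The proof is given in Appendix A.

### 4.2 The absence of conjugate points

**Theorem 4.3.** *Property (P) holds for $\beta\in(\frac12,1]$.*

*Proof.* Let $X\in\overline{\mathcal D}$. By Lemma 4.1 and density, $(1-\kappa)\|X\|\le\pi$. So $\mathcal D$ is bounded. For $0<t<1$, we have $t\|\mathfrak a\|<4\pi$ and $\kappa t\|\mathfrak b\|<2\pi$. The operators
$$C_t:=\frac{\mathfrak a}2\cot\frac{t\mathfrak a}4,\qquad F_t:=\frac{\mathfrak b}2\cot\frac{\kappa t\mathfrak b}2$$
are therefore smooth in $t$. Removable singularities are filled in throughout. On $\operatorname{ran}\Pi\oplus\mathbb C^{n\times n}$, consider the Hermitian form
$$\mathcal Q_t(\xi,\eta):=\langle\xi,C_t\xi\rangle+\langle\eta,C_t\eta\rangle+\operatorname{Re}\langle\eta,\mathfrak a\xi\rangle-2\langle\xi,F_t\xi\rangle .$$

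**Step 1: $n_-(\mathcal Q_t)\le p^2$.** First let $X$ be as in Lemma 4.2 and $t=1$. Then $C_1$ is invertible and $n_-(C_1)=2N$. Since $\cot\theta-\tan\theta=2\cot2\theta$, the Schur complement of the $\eta$-block is $2\mathcal B$. Hence
$$n_-(\mathcal Q_1)=n_-(\mathcal B)+2N\le p^2.$$
In general, $t\mathcal Q_t$ is the form $\mathcal Q_1$ of $tX$, and $tX$ is a limit of matrices as in Lemma 4.2. The bound persists, because $n_-$ is lower semicontinuous.

**Step 2: $\mathcal Q_t$ is nondegenerate.** Put $z_1=\frac12(C_t\xi+\frac12\mathfrak a\eta)$ and $z_2=\frac12\mathfrak a\xi$. The pair $(\xi,\eta)$ lies in the kernel of $\mathcal Q_t$ if and only if
$$C_t\eta=-z_2,\qquad \Pi z_1=F_t\xi.\tag{4.5}$$
For a nonzero kernel vector, the first equation gives
$$\Sigma:=|C_t\xi|^2+\tfrac14|\mathfrak a\xi|^2+|C_t\eta|^2+\tfrac14|\mathfrak a\eta|^2=4|z_1|^2+4|z_2|^2.$$
We have $\Sigma>0$, because $C_t^2+\frac14\mathfrak a^2\succ0$.

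The derivatives of the two operators are $\dot C_t=-\frac12(C_t^2+\frac14\mathfrak a^2)$ and $\dot F_t=-\kappa(F_t^2+\frac14\mathfrak b^2)$. Therefore
$$\dot{\mathcal Q}_t(\xi,\eta)=-\tfrac12\Sigma+2\kappa\big(|\Pi z_1|^2+|\Pi z_2|^2\big)\le-\tfrac12(1-\kappa)\Sigma<0 .$$

As $t\downarrow0$, the form $t\mathcal Q_t$ tends to $2(1-\kappa^{-1})|\xi|^2+2|\eta|^2$. This limit is nondegenerate and has exactly $p^2$ negative eigenvalues. At a first degenerate time, the derivative would be negative definite on the kernel. So $n_-(\mathcal Q_t)$ would exceed $p^2$ immediately afterwards, contrary to Step 1.

**Step 3: conclusion.** Let $Z\in\mathbb C^{n\times n}$ satisfy (2.4), and put $Z'=e^{-it\mathfrak a/2}Z$. Then $\xi=\frac2{\mathfrak a}\sin(\frac{t\mathfrak a}2)Z'$. Choose $\eta=-\frac4{\mathfrak a}\sin^2(\frac{t\mathfrak a}4)Z'$. We find
$$z_1=\cos(\tfrac{t\mathfrak a}2)Z',\qquad z_2=\sin(\tfrac{t\mathfrak a}2)Z'=-C_t\eta,\qquad z_1+iz_2=Z .$$
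By (2.4) and (2.5), $\Pi Z=F_t\xi+i\Pi z_2$. Thus (4.5) holds, and Step 2 gives $\xi=\eta=0$. Hence $Z=0$.

So $\mathrm D\mathcal E(tX)$ is injective on $\mathbb C^{n\times n}$. By Lemma 2.1, this also implies that $\mathcal E(tX)\in\mathcal O$. ∎

## 5 Implications for the cut locus

### 5.1 Case $p=n-1$ and $\beta\le1$

**Theorem 5.1.** *Let $n\ge3$, $0<\beta\le1$ and $U\in\mathrm{St}_\beta(n,n-1)$.*

1. *A geodesic $\gamma$ with $\gamma(0)=U$ is minimal on $[0,t]$ if and only if $\gamma(s)\notin\mathcal C_U$ for all $s\in[0,t)$.*
2. *The cut locus of $U$ is $\mathcal C_U$.*
3. *Every $\widetilde U\notin\mathcal C_U$ is joined to $U$ by exactly one geodesic on $[0,1]$ that avoids $\mathcal C_U$. It is the unique minimal geodesic, and it depends analytically on $\widetilde U$.*

*Proof.* Property (P) holds by Theorems 3.4 and 4.3. If $X\in\mathcal D$, then $(1+\varepsilon)X\in\mathcal D$ for small $\varepsilon>0$. Hence $\mathcal E:\mathcal D\to\mathcal O$ is a local diffeomorphism.

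If $X\in\overline{\mathcal D}\setminus\mathcal D$, then $\mathcal E(tX)\in\mathcal O$ for all $t<1$, and so $\mathcal E(X)\notin\mathcal O$. Since $\mathcal D$ is bounded, the map $\mathcal E:\mathcal D\to\mathcal O$ is proper. It is therefore a covering. As $\mathcal D$ is connected and $\mathcal O$ is simply connected, it is an analytic diffeomorphism.

By Lemma 2.1, no geodesic is minimal beyond a point of $\mathcal C_U$. Every minimal geodesic to a point of $\mathcal O$ thus has its generator in $\mathcal D$. Such a geodesic exists by compactness, and $\mathcal D$ contains only one candidate. This proves (3).

Statement (1) follows, since a limit of minimal geodesics is minimal. By (1), all cut points lie in $\mathcal C_U$. Conversely, a minimal geodesic to a point of $\mathcal C_U$ has its cut point there. This proves (2). ∎

Because $\mathcal E:\mathcal D\to\mathcal O$ is a diffeomorphism, we may lift any path in $\mathcal O$. This gives the following corollary.

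**Corollary 5.2.** *Under the same assumptions, let $g\in\mathcal O$ have the principal matrix logarithm $\Omega$. Then the initial value problem*
$$\mathrm D\mathcal E(X(s))\,\dot X(s)=\Omega e^{s\Omega},\qquad X(0)=0,$$
*has a unique solution $X:[0,1]\to\mathrm{Skew}(n)$, and $X(1)$ generates the minimal geodesic from $I$ to $g$.*

**Corollary 5.3.** *For $n\ge3$ and $0<\beta\le1$,*
$$\operatorname{diam}\mathrm{St}_\beta(n,n-1)=\begin{cases}\pi\sqrt{(n-2)\beta+1},&n\text{ even},\\[2pt] \pi\sqrt{(n-2)\beta+\max\{\beta,1-\beta\}},&n\text{ odd}.\end{cases}$$

*Proof.* Let $m=\lfloor n/2\rfloor$. Every element of $\mathrm{SO}(n)$ is of the form $e^\Omega$ with $\|\Omega\|\le\pi$ and $\operatorname{rank}\Omega\le2m$. By (2.3), the path $e^{t\Omega}$, $t\in[0,1]$, has the squared length $\operatorname{tr}(J\Omega^\top\Omega)$. This is at most $\pi^2$ times the sum of the $2m$ largest diagonal entries of $J$, which is the square of the stated value.

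Equality holds when $\Omega$ consists of rotations by $\pi$ in $m$ coordinate planes that cover these entries. In that case, the path is a geodesic by (2.2). It is minimal by Theorem 5.1. ∎

### 5.2 Case $p\le n-2$ or $\beta>1$

**Theorem 5.4.** *Let $2\le p\le n-1$. If $p\le n-2$ or $\beta>1$, then the cut locus of $U\in\mathrm{St}_\beta(n,p)$ is not contained in $\mathcal C_U$.*

*Proof.* It suffices to find a geodesic that has a conjugate point before it meets $\mathcal C_U$.

*Case $\beta>1$.* Let $B=0$, and let $A$ generate the unit-speed rotation of the first two columns. A variation $\delta B$ changes $e^{tX}I_{n\times p}$, to first order, only in its lower block. The change is $\delta B\int_0^te^{2\beta sA}ds$. If $\delta B$ is supported in the first two columns, this vanishes at $t=\pi/\beta$. The geodesic first meets $\mathcal C_U$ at $t=\pi$.

*Case $\beta<1$, $p\le n-2$.* Let $A=0$ and $B=\operatorname{diag}(I_2,0)$. This geodesic first meets $\mathcal C_U$ at $t=\pi$. By [1, Theorem 5.1], it has a conjugate point at the first positive root of $\frac{\sin t}t+\frac{1-\beta}\beta\cos t$. This root is less than $\pi$.

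*Case $\beta=1$, $p\le n-2$.* Consider the geodesic of $\mathrm{St}_1(3,2)$ with the generator $Xv=\omega\times v$, where $\omega=\frac13(\sqrt8,0,1)$. Embed it by padding $A$ and $B$ with zeros.

Vary the first two entries of the second row of $B$. To first order, the endpoint changes only in the corresponding row. Some nonzero variation leaves it fixed if the leading $2\times2$ block of $\Phi=\int_0^te^{sX}ds$ is singular. For $0<t<2\pi$, Cramer's rule shows that this means
$$0=t\,(\Phi^{-1})_{33}=\tfrac19+\tfrac89f(t).$$
So there is a conjugate point at the time $t_c\in(\pi,2\pi)$ with $f(t_c)=-\frac18$.

The rotation $\mathcal E(tX)$ has the eigenvalue $-1$ exactly when the real part of its unit quaternion vanishes. This real part is
$$\cos\tfrac t2\cos\tfrac t{12}+\tfrac13\sin\tfrac t2\sin\tfrac t{12}=\tfrac2t\sin\tfrac t2\cos\tfrac t{12}\,\Big(f(t)+\tfrac t6\tan\tfrac t{12}\Big).$$
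It is positive on $(0,\pi]$. On $[\pi,t_c]$, the last factor is at least $-\frac18+\frac{\pi^2}{72}>0$. Hence the geodesic avoids $\mathcal C_U$ on $[0,t_c]$. ∎

## Appendix A Proof of Lemma 4.2

**Step 1: a polynomial model.** We call the $h_j$ and $a_j$ *nodes*, and set
$$W(\lambda):=\prod_{j=0}^p(\lambda-h_j)\prod_{j=1}^p(\lambda-a_j).$$
Let $\mu_H$ and $\mu_K$ be the spectral measures of $H$ and $K$ at the vector $e_p$. Their moments agree up to order $2p-1$, because a closed path from the index $p$ needs $2p$ steps to visit $0$. This is the exactness of Gauss quadrature [6].

The difference of the two measures is thus a multiple of the divided difference on the $2p+1$ nodes. Since $W'(h_j)>0$,
$$\sigma:=\mu_H-\mu_K=c_0\sum_{x\text{ node}}\frac{\delta_x}{W'(x)},\qquad c_0>0.\tag{A.1}$$

Every $\xi\in\operatorname{ran}\Pi$ has a unique expansion $S^{-1}\xi S=\sum_{r,s=0}^{p-1}\xi_{rs}H^re_pe_p^\top H^s$, in which $H$ may be replaced by $K$. Put $\xi(\lambda,\mu)=\sum\xi_{rs}\lambda^r\mu^s$. Then
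$$\langle\xi,\mathcal B\xi\rangle=\iint f(\lambda-\mu)|\xi|^2\,d\mu_Hd\mu_H-\iint\frac{f(\kappa(\lambda-\mu))}\kappa|\xi|^2\,d\mu_Kd\mu_K .$$
This form has real coefficients, so we may restrict it to real polynomials.

With the phase function of Lemma 4.1, define the symmetric kernel and the form
$$k(\lambda,\mu):=-\frac{\lambda-\mu}2\cot\frac{\Theta(\lambda)-\Theta(\mu)}2,\qquad \mathcal A(\xi):=(\mu_H\otimes\mu_H-\mu_K\otimes\mu_K)(k\xi^2).$$
By (4.1), $k$ agrees with the kernels of $\mathcal B$ at the pairs $(h_j,h_l)$ and $(a_j,a_l)$ with $j\ne l$. On the diagonal, $k(x,x)=-1/\Theta'(x)<0$.

Therefore $\mathcal B-\mathcal A$ is a sum of positive multiples of the squares $\xi(h_j,h_j)^2$ and of negative multiples of the $p$ squares $\xi(a_j,a_j)^2$. It suffices to prove that
$$n_-(\mathcal A)\le p(p-1)-2N.\tag{A.2}$$

**Step 2: a generic phase function.** The form $\mathcal A$ depends continuously on the zeros $z_m$ near their given position. Since $n_-$ is lower semicontinuous, it suffices to prove (A.2) after arbitrarily small perturbations of these zeros. We may thus assume that the values of $\Theta$ at the nodes and at $\infty$ are pairwise distinct modulo $2\pi$.

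Put
$$\varphi_j:=(2j-p)\pi-\Theta(h_j),\qquad\psi_j:=(2j-1-p)\pi-\Theta(a_j).$$
These numbers are close to $h_j$ and $\kappa a_j$. Both sequences are increasing, with $|\varphi_j|<2\pi$ and $|\psi_j|<\pi$. Exactly $N$ of the differences $\varphi_j-\varphi_l$ exceed $2\pi$. Finally, the monotonicity of $\Theta$ gives
$$\varphi_j<\psi_j+\pi<\varphi_{j-1}+2\pi.\tag{A.3}$$

**Step 3: a sum of squares.** Fix a node $x$ and a real polynomial $q$ of degree at most $p-1$. The function $k(\cdot,x)$ is rational and is $O(\lambda)$ at infinity. Its poles are simple. They are the $p-1$ real points $\lambda\ne x$ with $\Theta(\lambda)\equiv\Theta(x)$ modulo $2\pi$, which we call the *partners* of $x$.

The function $k(\cdot,x)q^2/W$ is $O(\lambda^{-2})$, so its residues sum to zero. By (A.1),
$$\sigma\big(k(\cdot,x)q^2\big)=c_0\sum_{\lambda\text{ partner of }x}\frac{\lambda-x}{\Theta'(\lambda)W(\lambda)}\,q(\lambda)^2 .$$

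Now use the identity $\mu_H\otimes\mu_H-\mu_K\otimes\mu_K=\sigma\otimes\mu_H+\mu_K\otimes\sigma$. It expresses $\mathcal A$ as a signed sum of squares, with one square for each node $x$ and each of its partners $\lambda$. The sign of this square is that of $(\lambda-x)W(\lambda)$. It is negative exactly in the following two situations:

- (I) $\lambda\in(a_j,h_j)$ and $x\le a_j$, for some $j$;
- (II) $\lambda\in(h_{j-1},a_j)$ and $x\ge a_j$, for some $j$.

**Step 4: counting.** The function $(2j-p)\pi-\Theta$ maps $(a_j,h_j)$ bijectively onto $(\varphi_j,\psi_j+\pi)$. By (A.3), this interval is shorter than $2\pi$. Modulo $2\pi$, the same function takes the value $\psi_l+\pi$ at $a_l$ and the value $\varphi_{l-1}$ at $h_{l-1}$.

The nodes $x\le a_j$ are the $a_l$ and $h_{l-1}$ with $1\le l\le j$. The bounds from Step 2 show the following.

- The node $a_l$ has a partner in $(a_j,h_j)$ if and only if $l<j$ and $\varphi_j-\psi_l<\pi$.
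- The node $h_{l-1}$ has a partner there if and only if $\varphi_{l-1}+2\pi\in(\varphi_j,\psi_j+\pi)$. This means that $\varphi_j-\varphi_{l-1}<2\pi$ and $\psi_j-\varphi_{l-1}>\pi$. By (A.3), it forces $l<j$.

The reflection $\lambda\mapsto-\lambda$ exchanges (I) and (II). It replaces $\varphi_j$ by $-\varphi_{p-j}$ and $\psi_j$ by $-\psi_{p+1-j}$. After relabeling, each pair $1\le l<j\le p$ therefore contributes one negative square for each of the following conditions that it satisfies:

- (a) $\varphi_j-\psi_l<\pi$;
- (b) $\varphi_j-\psi_l>\pi$ and $\varphi_j-\varphi_{l-1}<2\pi$;
- (c) $\psi_j-\varphi_{l-1}<\pi$;
- (d) $\psi_j-\varphi_{l-1}>\pi$ and $\varphi_j-\varphi_{l-1}<2\pi$.

Equalities are excluded by Step 2. If $\varphi_j-\varphi_{l-1}<2\pi$, then exactly two of the four conditions hold. If $\varphi_j-\varphi_{l-1}>2\pi$, then (A.3) gives $\varphi_j-\psi_l>\pi$ and $\psi_j-\varphi_{l-1}>\pi$, so none of them holds.

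By (A.3), consecutive $\varphi_j$ differ by less than $2\pi$. The second case therefore occurs for exactly $N$ pairs. The number of negative squares is
$$2\Big(\binom p2-N\Big)=p(p-1)-2N .$$
This proves (A.2) and the lemma. ∎
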